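# Faster Rates for Smooth Optimal Transport Maps from General Sub-Weibull Sources: Intrinsic Dimension and Target Regularity

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Ding, Xue and Li showed that a sieved tanh network estimates an optimal transport map on $\mathbb R^d$ with squared $L^2$ error $n^{-\alpha/(d+2\alpha)}$, up to logarithms. Their source is sub-Weibull, and their Brenier potential is $\alpha$-smooth, $\alpha\ge2$, with polynomial growth. In this setting we prove the rate $n^{-\min\{1/2,\gamma\}}$, up to logarithms, where

$$\gamma=\frac{\alpha+\kappa(\alpha-2)}{d_*+2\kappa(\alpha-2)}.$$

Here $d_*\in[1,d]$ is a covering dimension of the source, and $\kappa\in[0,1]$ measures how rarely the Hessian of the potential is nearly singular. The values $(d_*,\kappa)=(d,0)$ are always admissible, and a target density in $L^q$ gives $\kappa=1-1/q$. For bounded target densities the exponent is minimax optimal. For log-concave target densities, and their connected finite mixtures, we obtain the optimal exponent $\min\{1,2(\alpha-1)/(2\alpha+d-4)\}$. No result requires strong convexity or a Poincaré inequality for the source.

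## 1 Introduction

Optimal transport (OT) maps define multivariate ranks and transform data to reference distributions. In these uses the source $\mu$ is the data distribution. It may be unbounded, multimodal or low-dimensional, whereas the target $\nu$ is often simple.

Sharp estimation theory mostly requires a regular source. For a Brenier potential $\varphi_0\in C^\alpha$, Hütter and Rigollet [10] found the minimax exponent $\min\{1,2(\alpha-1)/(2\alpha+d-4)\}$. They assume that $\varphi_0$ is strongly convex and that $\mu$ has a density bounded above and below on a bounded connected Lipschitz domain. Li, Ding, Xue and Li [14, Theorem 3.7] removed both assumptions, with the smaller exponent $\alpha/(d+2\alpha)$. We show that much of this loss can be avoided.

**Main contributions.** We keep the setting and the sieved objective of [14], and use sparse tanh networks with a Hölder constraint.

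1. *Intrinsic dimension.* The ambient dimension is replaced by a covering dimension of the source. The support is unknown and need not be a manifold.
2. *Curvature from the target.* Integrability of the target density reduces the approximation error. A bounded density does as well as strong convexity, up to logarithms.
3. *A fast oracle inequality.* For regular targets (Definition 3.3), a class with bounded Hessians and entropy $D$ has statistical error $D^{(1-2/d)_+}/n$, up to logarithms. This yields the Hütter–Rigollet exponent even for disconnected sources.
4. *Lower bounds.* The exponents for bounded target densities and for regular targets cannot be improved.

**Table 1.** Exponents of $1/n$ in the squared error under Assumption 3.1, ignoring logarithms.

| Further condition | Exponent | Reference |
|---|---|---|
| none | $\alpha/(d+2\alpha)$ | [14] |
| source of dimension $d_*\le d$ | $\min\{\frac12,\frac{\alpha}{d_*}\}$ | Theorem 3.7(a) |
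| target density in $L^q$, $\kappa=1-\frac1q$ | $\min\{\frac12,\frac{\alpha+\kappa(\alpha-2)}{d+2\kappa(\alpha-2)}\}$ | Theorem 3.7(a) |
| bounded target density | $\min\{\frac12,\frac{2(\alpha-1)}{2\alpha+d-4}\}$, sharp | Theorems 3.7(a), 3.8 |
| regular target | $\min\{1,\frac{2(\alpha-1)}{2\alpha+d-4}\}$, sharp | Theorems 3.7(b), 3.8 |

**Related work.** Divol, Niles-Weed and Pooladian [8] treat general function classes under a Poincaré inequality for the source. Their fastest rates allow low-dimensional supports, but use strong convexity and further local regularity. Ding, Li and Xue [7] introduced the sieved conjugate, and their fast rates need Poincaré-type inequalities for the source. The exponent $\min\{1/2,\alpha/d\}$, which we obtain at $(d_*,\kappa)=(d,0)$, is the usual unlocalized entropy rate of a Hölder ball (compare [7, 8]). We do not claim that endpoint as new.

Plug-in estimators [1, 15] and the recent entropic bounds of [11] rely on bi-Lipschitz maps. The neural estimator of [12] attains the minimax rate for Lipschitz maps between regular densities. Intrinsic dimension has been studied for empirical measures [21] and for neural regression [17].

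Our stability proof builds on the use of log-concavity in [2, 3], on the variance inequality of Delalande and Mérigot [6], and on the gluing method of Letrouit and Mérigot [13]. Fast rates for empirical potentials defined on a fixed reference measure appear in [9]. Results for a regular source do not give ours by exchanging $\mu$ and $\nu$, because the inverse of our map can be discontinuous.

**Notation.** Balls $B(x,r)$ are closed, and $Pf=\int f\,dP$. For $p=\lceil\alpha\rceil-1$, the norm $\|f\|_{C^\alpha}$ is the maximum of $\sup\|\nabla^jf\|_{op}$, $0\le j\le p$, and the $(\alpha-p)$-Hölder seminorm of $\nabla^pf$. Thus $C^2$ means a Lipschitz gradient. Constants $C,c$ and those in $\lesssim$ depend only on $d$ and the parameters in the assumptions. The symbol $\lesssim_{\log n}$ also hides a power of $\log n$.

## 2 Preliminaries

Let $\varphi_0:\mathbb R^d\to\mathbb R$ be convex and differentiable, $T_0=\nabla\varphi_0$, and $\nu=(T_0)_\#\mu$. We observe independent samples of size $n\ge3$ from $\mu$ and $\nu$, with empirical measures $\mu_n,\nu_n$. For $R\ge1$, put

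$$\Omega_0=B(0,R),\qquad \Omega=B(0,R+1),\qquad S=\operatorname{supp}\mu\cap\Omega_0,\qquad \varepsilon=\mu(\Omega_0^c).$$

The sieved estimator [7, 14] over a class $\mathcal F$ is a measurable minimizer

$$\tilde\varphi_n\in\arg\min_{\varphi\in\mathcal F}\ \mu_n\varphi+\nu_n\varphi^*_\Omega,\qquad \varphi^*_\Omega(y)=\sup_{z\in\Omega}\{\langle z,y\rangle-\varphi(z)\}.\tag{1}$$

Write $\Delta(z,x)=\varphi_0(z)-\varphi_0(x)-\langle T_0x,z-x\rangle\ge0$. For $f=\varphi-\varphi_0$ and $x\in\Omega$, define the duality gap

$$\Gamma_\varphi(x)=\varphi(x)+\varphi_\Omega^*(T_0x)-\langle x,T_0x\rangle=\sup_{z\in\Omega}\{f(x)-f(z)-\Delta(z,x)\}.\tag{2}$$

The truncated excess risk of [14] is $r(\varphi)=\int_{\Omega_0}\Gamma_\varphi\,d\mu$. If $\varphi$ and $\varphi_0$ have $C^2(\Omega)$ norm at most $B$, then on $\Omega_0$

$$\frac{|\nabla f|^2}{3B}\le\Gamma_\varphi\le4B,\qquad |\Gamma_\varphi-\Gamma_{\varphi'}|\le2\|\varphi-\varphi'\|_{L^\infty(\Omega)}.\tag{3}$$

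For the lower bound, argue as in [14]: take $z=x-\nabla f(x)/(2B)\in\Omega$ in (1) and use the quadratic upper bound on $\varphi$. This gives $\Gamma_\varphi\ge3|\nabra f|^2/(8B)$. The other bounds follow from (2). Throughout, $B\ge1$.

## 3 Main Results

### 3.1 Assumptions

**Assumption 3.1 (Tails and smoothness).** For some $\alpha\ge2$ and $\theta,K,\beta,b>0$,

$$\mu(|X|>t)\le2e^{-(t/K)^\theta}\quad(t>0),\qquad \|\varphi_0\|_{C^\alpha(B(0,r))}\le\beta r^b\quad(r\ge1).$$

This is the setting of [14, Theorem 3.7]. That theorem states polynomial growth for the Hessian only. Its approximation step, Equation (64) there, also uses polynomial growth of the higher Hölder constants, which we make explicit.

**Assumption 3.2 (Dimension and curvature).** There are $d_*\in[1,d]$, $\kappa\in[0,1]$, $C_0\ge1$ and $a\ge0$ such that, for all $r\ge1$ and $h,t\in(0,1]$:

1. $\operatorname{supp}\mu\cap B(0,r)$ is covered by at most $C_0r^ah^{-d_*}$ balls of radius $h$ centered in it.
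2. If $\alpha>2$, then $\lambda(x)=\lambda_{\min}(\nabla^2\varphi_0(x))$ satisfies $\mu\{|x|\le r,\ \lambda(x)\le t\}\le C_0r^at^\kappa$.

This assumption always holds with $(d_*,\kappa)=(d,0)$. Appendix A shows that a target density in $L^q$ gives $\kappa=1-1/q$.

**Definition 3.3 (Regular target).** The measure $\nu$ is *$M$-regular* if it has a density $g\le M$ and there are at most $M$ log-concave functions $g_k$ such that:

- $\max_kg_k\le g\le M\max_kg_k$ almost everywhere;
- the graph that joins $k$ and $l$ when $\int\min(g_k,g_l)\ge1/M$ is connected.

Every log-concave density is regular for some $M$. So is every finite mixture of nondegenerate Gaussians, and every density within constant factors of one of these.

### 3.2 Stability bounds

The analysis in [14] bounds the excess risk by a uniform approximation error. Our first result gains the factor $\ell^{\kappa(\alpha-2)}$. Away from the support it needs only one-sided approximation.

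**Proposition 3.4 (Excess risk of an approximant).** Suppose Assumption 3.2 holds, $\|\varphi_0\|_{C^\alpha(\Omega)}\le B$ and $\ell\in(0,1]$. Let $f=\varphi-\varphi_0$ satisfy

$$f\ge-B\ell^\alpha\ \text{ on }\Omega,\qquad |f|\le B\ell^\alpha\ \text{ and }\ |\nabla f|\le B\ell^{\alpha-1}\ \text{ on }S+B(0,\ell).\tag{4}$$

Then $r(\varphi)\lesssim B^2R^a\,\ell^{\alpha+\kappa(\alpha-2)}\log(e/\ell)$.

The next result replaces the global and local Poincaré inequalities of the source. Put

$$H_\tau(t)=\min\{t^2/\tau,|t|\},\qquad \tau_j=8B(R+1)^22^{-j}.\tag{5}$$

**Proposition 3.5 (Multiscale stability).** Suppose $\nu$ is $M$-regular, $\|\varphi_0\|_{C^2(\Omega)}\le B$ and $\varepsilon\le1/(2M)$. There are Borel partitions $\Pi_j$ of $\Omega_0$, $j\ge0$, with $|\Pi_0|=1$ and $|\Pi_j|\lesssim2^{jd/2}$, that have the following property. Whenever $\|\varphi\|_{C^2(\Omega)}\le B$, there are functions $s_j$, constant on the cells of $\Pi_j$ and bounded by $2B$, with

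$$\int_{\Omega_0}H_{\tau_j}(\varphi-\varphi_0-s_j)\,d\mu\lesssim r(\varphi)+B\varepsilon.$$

The constants depend only on $d$ and $M$.

### 3.3 Oracle inequalities

Write $\mathcal E=\mathbb E\int_{\Omega_0}|\nabla\tilde\varphi_n-T_0|^2d\mu$.

**Theorem 3.6 (Oracle inequalities).** Suppose $\mathcal F$ contains a $1/n$-net for $L^\infty(\Omega)$ of cardinality at most $e^D$, where $D\ge2$.

(a) Let $\mathcal F\cup\{\varphi_0\}$ be bounded by $B$ in $C^\alpha(\Omega)$, $\alpha\ge2$. Suppose that, for some $d_*\in[1,d]$, $N\ge1$ and all $h\in(0,1]$, the set $S$ is covered by at most $Nh^{-d_*}$ balls of radius $h$ centered in $S$. Let $\ell=2^{-I}$, $I\in\mathbb N_0$, satisfy $\ell^{-d_*}\le n$ and $D\le N\ell^{-d_*}$. Then

$$\mathcal E\lesssim B\inf_{\mathcal F}r+B^2N(\log n)^2\Big(\frac{1+\ell^{\alpha-d_*/2}}{\sqrt n}+\ell^{2\alpha-2}\Big)+B^2n\varepsilon.$$

(b) Let $\mathcal F\cup\{\varphi_0\}$ be bounded by $B$ in $C^2(\Omega)$, and let $\nu$ be $M$-regular. Then, with $L=\log(BDn)$,

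$$\mathcal E\lesssim B\inf_{\mathcal F}r+B^2R^{d+2}L^{3+d/2}\,\frac{D^{(1-2/d)_+}}{n}+B^2n\varepsilon.$$

A conjugate $\varphi^*_\Omega$ depends on values of $\varphi$ far from $S$, so covering conjugates in the usual way brings back the ambient dimension. The proof of (a) avoids their empirical process altogether.

### 3.4 Estimation with tanh neural networks

Let $\mathrm{TNN}(W,\Lambda)$ be the class of tanh networks with two hidden layers of width at most $W$ and at most $W$ nonzero parameters, all bounded by $\Lambda$. Let $\ell$ be the smallest power of $2$ that is at least $n^{-1/(d_*+2\kappa(\alpha-2))}$. For a sufficiently large constant $c_1$, set

$$R=1+K(\log n)^{2/\theta},\qquad B=(\log n)^{c_1},\qquad W=\lceil B\ell^{-d_*}\rceil,$$

$$\mathcal F=\{\varphi\in\mathrm{TNN}(W,n^{c_1}):\ \|\varphi\|_{C^\alpha(\Omega)}\le B\}.\tag{6}$$

The admissible parameters form a compact set, so (1) has a measurable solution.

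**Theorem 3.7 (Rates for the sieved tanh estimator).** Suppose Assumption 3.1 holds, and define

$$\gamma(d_*,\kappa)=\frac{\alpha+\kappa(\alpha-2)}{d_*+2\kappa(\alpha-2)}.$$

(a) Under Assumption 3.2, the estimator (1) over the class (6) satisfies

$$\mathbb E\|\nabla\tilde\varphi_n-\nabla\varphi_0\|_{L^2(\mu)}^2\lesssim_{\log n}n^{-\min\{1/2,\ \gamma(d_*,\kappa)\}}.$$

(b) If $\nu$ is $M$-regular, the estimator tuned with $(d_*,\kappa)=(d,1)$ satisfies

$$\mathbb E\|\nabla\tilde\varphi_n-\nabla\varphi_0\|_{L^2(\mu)}^2\lesssim_{\log n}n^{-\min\{1,\ 2(\alpha-1)/(2\alpha+d-4)\}}.$$

**Example.** For $d=100$, $d_*=10$ and $\alpha=4$, part (a) with $\kappa=0$ raises the exponent of [14] from $1/27$ to $2/5$. For $d=4$, $\alpha=6$ and a uniform or Gaussian target, part (b) raises it from $3/8$ to $5/6$.

Part (b) covers the rank map from $\mathcal N(0,I_d)$ to $\mathrm{Uniform}([0,1]^d)$, whose potential is not strongly convex. It also covers the rank map of any product of smooth, compactly supported univariate densities. Such a source can have disconnected support, and then it satisfies no Poincaré inequality.

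### 3.5 Minimax lower bounds

**Theorem 3.8 (Lower bounds).** Fix $\alpha\ge2$, $\theta>0$, $b\ge2$ and $a\ge0$, and let $K,\beta,C_0$ be sufficiently large. Among pairs satisfying Assumption 3.1, the minimax squared $L^2(\mu)$ risk is at least:

1. $c\,n^{-\min\{1/2,\gamma(d_*,1)\}}$ over those satisfying Assumption 3.2 with $\kappa=1$ and a given integer $d_*$;
2. $c\,n^{-\min\{1/2,\gamma(d,1)\}}$ over those whose target density is at most $1$;
3. $c\,n^{-\min\{1,\gamma(d,1)\}}$ over those with $\nu=\mathrm{Uniform}([0,1]^d)$.

The $n^{-1/2}$ bound uses targets that are mixtures of two uniform distributions with disjoint supports. Connectedness therefore cannot be dropped from Definition 3.3 when $\alpha>d/2$.

## 4 Discussion

For smooth maps from sub-Weibull sources, conditions on the target alone restore the classical exponent. For integer $d_*$, Theorem 3.7(a) is sharp up to logarithms when $\kappa=1$, when $\alpha=2$, or when $\alpha\ge d_*/2$. We do not prove sharpness in the remaining cases, and we have not optimized the logarithms. As in [14], the estimator is an exact empirical minimizer whose tuning uses the model parameters. We make no claim about its computation.

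## A Sufficient Condition for Assumption 3.2

**Proposition A.1.** Suppose Assumption 3.1 holds and $\nu$ has a density $g\in L^q$, $1<q\le\infty$. Then Assumption 3.2 holds with $d_*=d$ and $\kappa=1-1/q$. Its constants depend on $\nu$ only through $\|g\|_q$.

*Proof.* Only the second condition, for $\alpha>2$, needs proof. The set $E=\{|x|\le r,\ \lambda(x)\le t\}$ is compact. By the area formula,

$$\operatorname{vol}(T_0E)\le\int_E\det\nabla^2\varphi_0\le t(\beta r^b)^{d-1}\operatorname{vol}B(0,r).$$

Hölder's inequality gives $\mu(E)\le\nu(T_0E)\le\|g\|_q\operatorname{vol}(T_0E)^{1-1/q}$. ∎

## B Proof of Proposition 3.4

Fix $x\in S$. By (2) and (4), $\Gamma_\varphi(x)\le2B\ell^\alpha$. This settles the case $\alpha=2$, so assume $\alpha>2$.

**Step 1. Growth from curvature at one point.** For a unit vector $u$ and $t\in[0,1]$, let $h(t)=u^\top\nabla^2\varphi_0(x+tu)u\ge0$. Its Taylor polynomial $q$ of degree $p-2$ at $0$ satisfies $|h(t)-q(t)|\le CBt^{\alpha-2}$ and $q(0)\ge\lambda(x)$.

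Norms on polynomials of a fixed degree are equivalent. Applied to $s\mapsto q(st)$, this gives $\int_0^1(1-s)|q(st)|\,ds\ge c|q(0)|$. Since $h=|h|$,

$$\Delta(x+tu,x)=t^2\int_0^1(1-s)|h(st)|\,ds\ge c\lambda(x)t^2-CBt^\alpha.\tag{7}$$

**Step 2. The pointwise gap.** Suppose $\lambda(x)\ge C'B\ell^{\alpha-2}$ with $C'$ large. By (7), $\Delta(x+tu,x)\ge c\lambda(x)t^2/2$ for $t\le\ell$. At $t=\ell$ this is at least $2B\ell^\alpha$.

The function $\Delta(\cdot,x)$ is nondecreasing along rays from $x$. Points with $|z-x|\ge\ell$ therefore contribute at most $0$ to (2), and

$$\Gamma_\varphi(x)\le\sup_{t\ge0}\{B\ell^{\alpha-1}t-c\lambda(x)t^2/2\}\lesssim B^2\ell^{2\alpha-2}/\lambda(x).$$

For smaller $\lambda(x)$, use $\Gamma_\varphi\le2B\ell^\alpha$. With $s=\ell^{\alpha-2}$, both cases give $\Gamma_\varphi\lesssim B^2\ell^\alpha\min\{1,s/\lambda\}$ on $S$.

**Step 3. Integration.** By Assumption 3.2,

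$$\int_S\min\{1,s/\lambda\}\,d\mu\le s+\int_s^1C_0R^a(s/v)^\kappa\,dv\le C_0R^as^\kappa\log(e/s).\qquad∎$$

## C Proof of Proposition 3.5

We use Prékopa's theorem [18]: if $F(t,y)$ is jointly log-concave, then $t\mapsto\int F(t,y)\,dy$ is log-concave.

Extend $f=\varphi-\varphi_0$ by the value $2B$ outside $\Omega$. The extension is lower semicontinuous, and $|f|\le2B$. For $x\in\mathbb R^d$, let

$$\Gamma(x)=\sup_{z\in\mathbb R^d}\{f(x)-f(z)-\Delta(z,x)\}.$$

Then $\Gamma=\Gamma_\varphi$ on $\Omega$ and $0\le\Gamma\le4B$. Hence $\mu\Gamma\le r(\varphi)+4B\varepsilon$.

Let $\psi_t=(\varphi_0+tf)^*$ be the conjugate over $\mathbb R^d$. It is jointly convex in $(t,y)$, and

$$(\psi_t-\psi_0)(T_0x)=\sup_z\{-tf(z)-\Delta(z,x)\}.\tag{8}$$

At $t=1$, this equals $\Gamma(x)-f(x)$.

The zeros of $\Delta(\cdot,x)$ form the set $\partial\psi_0(T_0x)$. Since $\nu$ has a density, this set is $\{x\}$ for $\mu$-almost every $x$. For such $x$, convexity bounds $\Delta(\cdot,x)$ away from zero outside each neighborhood of $x$. By lower semicontinuity of $f$, the quotient of (8) by $t$ then tends to $-f(x)$ as $t\downarrow0$. This quotient is bounded by $2B$.

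**Step 1. Convex cells in the target.** Fix $j$ and put $\tau=\tau_j$. Choose a $\sqrt{2\tau/B}$-net $\{z_i\}$ of $\Omega_0$ with at most $C2^{jd/2}$ points. For $j=0$, take the single point $0$.

The functions $a_i(y)=\psi_0(y)+\varphi_0(z_i)-\langle z_i,y\rangle$ are convex and nonnegative, and their differences are affine. The sets

$$Q_i=\{y:\ a_i(y)\le\tau,\ \ a_i(y)<a_l(y)\text{ for }l<i,\ \ a_i(y)\le a_l(y)\text{ for }l>i\}$$

are therefore convex and disjoint. For $x\in\Omega_0$ we have $a_i(T_0x)=\Delta(z_i,x)\le B|z_i-x|^2/2$. Thus the disjoint sets $A_i=T_0^{-1}(Q_i)$ cover $\Omega_0$.

Put $w_k=(g_k/g)\circ T_0$. Then $T_0$ pushes $w_k\mu$ to $g_k(y)\,dy$. Moreover, $w_k\le1$ and $\max_kw_k\ge1/M$ hold $\mu$-almost everywhere.

**Step 2. An inequality on each cell.** We claim that some $c_{ik}\in[-2B,2B]$ satisfies

$$\int_{A_i}H_\tau(f-c_{ik})\,w_k\,d\mu\le13\int_{A_i}\Gamma\,d\mu.\tag{9}$$

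We may assume $\int_{A_i}w_k\,d\mu>0$. Let $\pi$ be the probability measure proportional to $e^{-\Delta(z_i,x)/\tau}w_k(x)\mathbf 1_{A_i}(x)\,\mu(dx)$, and take $c_{ik}=\pi f$. By Prékopa's theorem,

$$Z(t)=\int_{Q_i}\exp\Big\{-\frac{\psi_t(y)+\varphi_0(z_i)-\langle z_i,y\rangle}{\tau}\Big\}g_k(y)\,dy$$

is log-concave. It is finite and positive. By dominated convergence, the right derivative of $\log Z$ at $0$ is $c_{ik}/\tau$. Consequently

$$\pi\, e^{(f-\Gamma)/\tau}=Z(1)/Z(0)\le e^{c_{ik}/\tau}.$$

For $v=(f-c_{ik}-\Gamma)/\tau$, this gives $\pi(e^v-1-v)\le\pi\Gamma/\tau$. Now $e^v-1-v\ge e^{-1}\min(v^2,|v|)$, and $H_\tau$ is $2$-Lipschitz. Hence

$$\pi H_\tau(f-c_{ik})\le(e+2)\,\pi\Gamma.$$

The exponential weight in $\pi$ lies in $[e^{-1},1]$, and $e(e+2)<13$. This proves (9).

**Step 3. The partitions.** For $j\ge1$, split each $A_i\cap\Omega_0$ according to the first index $k$ that maximizes $w_k$. This partition does not depend on $\varphi$. Set $s_j=c_{ik}$ on the corresponding cell. Since $w_k\ge1/M$ there, summing (9) proves the claim.

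For $j=0$ there is one set $A_i$, with constants $c_k$. Since $|f-c_k|\le4B\le\tau_0$, (9) gives $\int_{\Omega_0}(f-c_k)^2w_k\,d\mu\le13\tau_0\,\mu\Gamma$. For adjacent $k,l$,

$$\int_{\Omega_0}\min(w_k,w_l)\,d\mu\ge1/M-\varepsilon\ge1/(2M),$$

so $(c_k-c_l)^2\lesssim\tau_0\,\mu\Gamma$. By connectedness, this holds for all pairs. The constant $s_0=c_1$ then satisfies the claim. ∎

## D Proof of Theorem 3.6

Since $\mathcal E\le4B^2$, we may assume $\varepsilon\le1/2$, and $\varepsilon\le1/(2M)$ in (b).

After enlarging the probability space, write the target observations as $T_0(X_i')$, where the $X_i'$ form a second independent sample from $\mu$. With probability at least $1-2n\varepsilon$, both source samples lie in $\Omega_0$. The complementary event contributes at most $8B^2n\varepsilon$ to $\mathcal E$.

Condition on the first event. The two samples are then i.i.d. from $P=\mu(\cdot\mid\Omega_0)$, with empirical measures $P_n,P_n'$. Put $G(\varphi)=P\Gamma_\varphi$, so that $r\le G\le2r$.

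By (2), the objective in (1) equals $P_n'\Gamma_\varphi+(P_n-P_n')\varphi$, up to a term free of $\varphi$. For any fixed $\bar\varphi\in\mathcal F$, therefore,

$$P_n'\Gamma_{\tilde\varphi_n}\le P_n'\Gamma_{\bar\varphi}+(P_n'-P_n)(\tilde\varphi_n-\bar\varphi).\tag{10}$$

### D.1 Proof of part (a)

**Step 1. The error at the sample points.** Approximate $\varphi\in\mathcal F$ by an element of the $1/n$-net. Approximate that element in the nets of Lemma G.3 with $h=2^{-i}$, $0\le i\le I$.

The increments at level $i$ are bounded by $CB2^{-i\alpha}$ on $S$, and range over a set of log-cardinality at most $CN2^{id_*}\log n$. The last increment is bounded by $CB\ell^\alpha$ and has at most $e^D$ possibilities. Hoeffding's maximal inequality gives

$$\mathbb E\sup_{\varphi\in\mathcal F}|(P_n-P)\varphi|\lesssim\frac1n+B\sqrt{\frac{N\log n}{n}}\sum_{i=0}^I2^{i(d_*/2-\alpha)}.$$

Since $I\lesssim\log n$, (3) and (10) yield

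$$\mathbb E\,P_n'|\nabla\tilde\varphi_n-T_0|^2\lesssim Br(\bar\varphi)+B^2N(\log n)^2\,\frac{1+\ell^{\alpha-d_*/2}}{\sqrt n}.\tag{11}$$

**Step 2. The population error.** Apply Lemma G.2 on $S$ to the functions $v=|\nabla\varphi-T_0|^2$, with levels $t_j=4B^22^{-j}$. Let $J$ be the first index with $t_J\le B^2\ell^{2\alpha-2}$.

For $j\le J$, Lemma G.3 supplies a net with gradient accuracy $\sqrt{t_j}/8$ on $S$. Its log-cardinality is at most $CN(B^2/t_j)^{d_*/(2\alpha-2)}\log n$. If $\varphi'$ represents $\varphi$ in this net, then

$$\{v>t_j\}\subset\{|\nabla\varphi'-T_0|>7\sqrt{t_j}/8\}\subset\{v>t_j/2\}.$$

With probability at least $1-1/n$, it follows that, uniformly over $\mathcal F$,

$$Pv\le8P_n'v+B^2\ell^{2\alpha-2}+CB^2N(\log n)^2\,\frac{1+\ell^{2\alpha-2-d_*}}n.$$

Use $\ell^{-d_*}\le n$, take expectations, and insert (11). ∎

### D.2 Proof of part (b)

Use the levels (5). Let $J=\lceil(2/d)\log_2D\rceil$ and $\delta=c_2/(J+1)$, where $c_2\le1/8$ is chosen below. Put

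$$V_j=R^d(2^j/\delta)^{d/2}L,\qquad \zeta=BR^{d+2}L^{3+d/2}D^{(1-2/d)_+}/n+B\varepsilon.$$

Then $\sum_{j\le J}\tau_jV_j/(\delta n)\lesssim\zeta$. We show that, with probability at least $1-1/n$, every $\varphi\in\mathcal F$ and $f=\varphi-\varphi_0$ satisfy

$$|(P_n-P)f|\vee|(P_n'-P)f|\le\frac{G(\varphi)}{100}+C\zeta,\qquad G(\varphi)\le10P_n'\Gamma_\varphi+C\zeta.\tag{12}$$

By (3), it suffices to treat $\varphi$ in the $1/n$-net. We will apply Lemmas G.1 and G.2 $O(J)$ times with $u=CL$, which gives the stated probability.

**Step 1. Discretization.** Round the functions $s_j$ of Proposition 3.5 toward zero to multiples of $1/n$. Then

$$PH_{\tau_j}(f-s_j)\lesssim G':=G(\varphi)+B\varepsilon+1/n.\tag{13}$$

Apply Lemma G.3 on $\Omega$ with $\alpha=2$ and $h^2=c\delta2^{-j}$. It gives a representative $\varphi^{(j)}$ within $\delta\tau_j$ of $\varphi$ in $L^\infty(\Omega)$. Write $f_j=\varphi^{(j)}-\varphi_0$.

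As $\varphi$ varies, the triples $(f_j,s_j,s_{j+1})$ range over a deterministic set of log-cardinality at most $CV_j$. Since $D\le2^{Jd/2}$, the pairs $(f,s_J)$ range over a set of log-cardinality at most $CV_J$.

**Step 2. A telescoping decomposition.** Let $[t]_\tau$ be the projection of $t$ onto $[-\tau,\tau]$, and set

$$h_j(v)=[v-s_j]_{\tau_j}-[v-s_{j+1}]_{\tau_{j+1}}.$$

Since $|f-s_0|\le\tau_0$,

$$f=s_0+[f-s_J]_{\tau_J}+\sum_{j=0}^{J-1}h_j(f).\tag{14}$$

Let $E_j=\{|f_j-s_j|\vee|f_j-s_{j+1}|>\tau_j/4\}$. On $E_j$, one of $|f-s_j|$ and $|f-s_{j+1}|$ exceeds $\tau_j/8$. Off $E_j$, both are at most $3\tau_j/8$. No projection is active there, so

$$h_j(f_j)=h_j(f)=(f-s_j)-(f-s_{j+1})\quad\text{off }E_j.$$

These facts, (13), and the bound $|h_j|\le2\tau_j$ give

$$\tau_jP(E_j)\lesssim G',\qquad Ph_j(f_j)^2\lesssim\tau_jG',\qquad |h_j(f)-h_j(f_j)|\le2\delta\tau_j\mathbf 1_{E_j}.$$

Apply Lemma G.1 to the functions $h_j(f_j)$ and $\tau_j\mathbf 1_{E_j}$. We obtain

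$$|(P_n-P)h_j(f)|\le|(P_n-P)h_j(f_j)|+2\delta\tau_j(P_n+P)(E_j)\le C_1\delta G'+\frac{C\tau_jV_j}{\delta n},$$

where $C_1$ does not depend on $c_2$.

The same bound, with $j=J$, holds for $[f-s_J]_{\tau_J}$, whose second moment is at most $\tau_JPH_{\tau_J}(f-s_J)$. The term $s_0$ is constant. Sum over (14) and choose $c_2\le1/(100C_1)$. This proves the first part of (12) for $P_n$, and the proof for $P_n'$ is identical.

**Step 3. The empirical gap.** By (3),

$$\{\Gamma_\varphi>\tau_j\}\subset\{\Gamma_{\varphi^{(j)}}>3\tau_j/4\}\subset\{\Gamma_\varphi>\tau_j/2\}.$$

Lemma G.2 gives $G(\varphi)\le P\min(\Gamma_\varphi,\tau_J)+8P_n'\Gamma_\varphi+C\zeta$. Lemma G.1 gives $P\min(\Gamma_\varphi,\tau_J)\le2P_n'\Gamma_\varphi+C\zeta$. This completes (12).

**Step 4. Conclusion.** By (10) and (12),

$$G(\tilde\varphi_n)\le10P_n'\Gamma_{\bar\varphi}+\tfrac15\big(G(\tilde\varphi_n)+G(\bar\varphi)\big)+C\zeta.$$

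Rearrange and take expectations, using $G\le4B$ on the exceptional event. This gives $\mathbb EG(\tilde\varphi_n)\lesssim r(\bar\varphi)+\zeta$. Now apply (3). ∎

## E Proof of Theorem 3.7

For large $c_1$ we have $\|\varphi_0\|_{C^\alpha(\Omega)}\le B$, and Lemma G.6 provides a member of $\mathcal F$ satisfying (4). Proposition 3.4 and Lemma G.4 then give

$$\inf_{\mathcal F}r\lesssim_{\log n}\ell^{\alpha+\kappa(\alpha-2)},\qquad D\lesssim_{\log n}\ell^{-d_*}.$$

Our choice of $R$ gives $\varepsilon\le2e^{-(\log n)^2}$. By Lemma G.4, the gradients of networks in $\mathcal F$ are bounded on $\mathbb R^d$ by a fixed power of $n$. By Cauchy–Schwarz, $\int_{\Omega_0^c}|T_0|^2d\mu\lesssim\varepsilon^{1/2}$. The error outside $\Omega_0$ and the term $B^2n\varepsilon$ are therefore $O(1/n)$.

For (a), apply Theorem 3.6(a) with $N$ a sufficiently large power of $\log n$. The choice of $\ell$ gives $\ell^{-d_*}\le n$ and

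$$\ell^{2\alpha-2}\le\ell^{\alpha+\kappa(\alpha-2)}\asymp n^{-1/2}\ell^{\alpha-d_*/2}\asymp n^{-\gamma(d_*,\kappa)}.$$

For (b), Proposition A.1 shows that $(d_*,\kappa)=(d,1)$ is admissible. Up to logarithms, Theorem 3.6(b) bounds the risk by $\ell^{2\alpha-2}+\ell^{-(d-2)_+}/n$. Since $\ell\asymp n^{-1/(2\alpha+d-4)}$, this is the stated rate. ∎

## F Proof of Theorem 3.8

We construct the examples in $\mathbb R^m$, where $m=d_*$ for the first claim and $m=d$ for the others. If $m<d$, set the remaining coordinates $x''$ of the source to zero and add $|x''|^2/2$ to the potential.

**Step 1. Uniform target.** We use the perturbations of [10], but vary the source. Fix a nonzero $\chi\in C_c^\infty((0,1)^m)$. Let $1/h$ be an integer and $0<\eta\le ch^{\alpha-2}$, with $c$ small. For bits $\omega_k$, $k\in\{0,\dots,1/h-1\}^m$, define

$$\varphi_\omega(x)=|x|^2/2+\eta h^2\sum_k\omega_k\chi(x/h-k).$$

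The perturbations are uniformly bounded in $C^\alpha$, and $I/2\preceq\nabla^2\varphi_\omega\preceq2I$. Each gradient is a diffeomorphism equal to the identity outside the open unit cube, so it preserves the cube.

Let $\mu_\omega$ have density $\det\nabla^2\varphi_\omega\ge2^{-m}$ on the cube. Its image under $\nabla\varphi_\omega$ is uniform. Assumptions 3.1 and 3.2 hold with $\kappa=1$.

Changing one bit changes the density by $O(\eta)$ on one cell. The $\chi^2$ divergence is therefore $O(\eta^2h^m)$. The squared Lebesgue $L^2$ distance between the two maps on that cell is of order $\eta^2h^{m+2}$.

If $n\eta^2h^m$ is small, neighboring experiments have total variation distance at most $1/2$. Assouad's lemma [20] then bounds the minimax risk below by a constant times $\eta^2h^2$. Take either $(h,\eta)=(1,cn^{-1/2})$, or $1/h=\lceil n^{1/(2\alpha+m-4)}\rceil$ and $\eta=ch^{\alpha-2}$. This gives the order $n^{-\min\{1,\gamma(m,1)\}}$.

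**Step 2. Disconnected target.** Let $\Phi$ be a smooth distribution function with density supported in $[0,1]$, and put $\Phi_j=\Phi(\cdot-j)$. Set $\xi=cn^{-1/2}$, $w=(1-\xi)/2$ and $\eta=\xi/(w+\xi)$.

Let $\mu$ have density $w\Phi_0'+\xi\Phi_2'+w\Phi_4'$ on $\mathbb R$. The maps

$$T^-=(1-\eta)\Phi_0+\eta\Phi_2+\Phi_3+\Phi_4,\qquad T^+=\Phi_0+\Phi_1+\eta\Phi_2+(1-\eta)\Phi_4$$

are nondecreasing, and their derivatives of each order are bounded uniformly in $n$. The respective target densities are

$$(w+\xi)\mathbf 1_{[0,1]}+w\mathbf 1_{[2,3]},\qquad w\mathbf 1_{[0,1]}+(w+\xi)\mathbf 1_{[2,3]}.$$

Both are at most $1$, and their $\chi^2$ divergence is $O(\xi^2)$. On the source interval $[2,3]$ we have $T^+-T^-=1+\eta$, so $\|T^+-T^-\|^2_{L^2(\mu)}\ge\xi$. Le Cam's two-point method [20] gives a lower bound of order $n^{-1/2}$.

For $m>1$, take products with $\mathrm{Uniform}([0,1]^{m-1})$ and the identity map. Proposition A.1, applied in $\mathbb R^m$, verifies Assumption 3.2 with $\kappa=1$. Together, the two steps prove all three claims. ∎

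## G Auxiliary Lemmas

### G.1 Supporting lemmas for Theorem 3.6

**Lemma G.1.** Let $\mathcal H$ be a finite class with $|h|\le\tau$. Let $\delta\in(0,1/2]$, $u>0$ and $V=\log|\mathcal H|+u$. With probability at least $1-2e^{-u}$, all $h\in\mathcal H$ satisfy

$$|(P_n-P)h|\le\frac{\delta Ph^2}{\tau}+\frac{2\tau V}{\delta n}.$$

On this event, if $h\ge0$, each of $Ph$ and $P_nh$ is at most twice the other plus $4\tau V/(\delta n)$.

*Proof.* Bernstein's inequality and a union bound give the deviation bound $\sqrt{2V\,Ph^2/n}+2\tau V/(3n)$. Apply the arithmetic–geometric mean inequality. For $h\ge0$, use $Ph^2\le\tau Ph$. ∎

**Lemma G.2.** Let $\mathcal V$ be a class of functions into $[0,t_0]$, and put $t_j=2^{-j}t_0$. For $1\le j\le J$, let $\mathcal U_j$ be a finite family of sets. Suppose that, for each $v\in\mathcal V$ and each $j$, some $U\in\mathcal U_j$ satisfies $\{v>t_j\}\subset U\subset\{v>t_j/2\}$. With probability at least $1-2Je^{-u}$, all $v\in\mathcal V$ satisfy

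$$Pv\le P\min(v,t_J)+8P_nv+\frac8n\sum_{j=1}^Jt_j(\log|\mathcal U_j|+u).$$

*Proof.* Pointwise,

$$v\le\min(v,t_J)+\sum_{j=1}^Jt_j\mathbf 1\{v>t_j\},\qquad \sum_{j=1}^Jt_j\mathbf 1\{v>t_j/2\}\le4v.$$

Apply Lemma G.1 with $\delta=1/2$ to the indicators of the sets in each $\mathcal U_j$. ∎

**Lemma G.3.** Let $A\subset\Omega$ be covered by $m$ balls of radius $h\le1$ centered in $A$. Let $\mathcal F$ be bounded by $B$ in $C^\alpha(\Omega)$. Then $\mathcal F$ has a subset of log-cardinality at most $Cm\log(e/h)$ in which each $\varphi\in\mathcal F$ has a representative $\varphi'$ with

$$|\varphi-\varphi'|\le CBh^\alpha,\qquad|\nabla\varphi-\nabla\varphi'|\le CBh^{\alpha-1}\quad\text{on }A.$$

*Proof.* At each center, round all partial derivatives of order at most $p$ to multiples of $Bh^\alpha$. Keep one function for each resulting pattern, and apply Taylor's theorem. ∎

### G.2 Properties of tanh neural networks

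Write $\sigma=\tanh$. Finite-difference emulation of polynomials is classical [5, 16]. Emulation of B-splines is used for ReLU networks in [19].

**Lemma G.4.** Let $W,\Lambda\ge1$. Every subclass of $\mathrm{TNN}(W,\Lambda)$ contains a $1/n$-net for $L^\infty(\Omega)$ of log-cardinality at most $CW\log(W\Lambda Rn)$. Its members satisfy $|\nabla\varphi|\le\sqrt d\,W^2\Lambda^3$ on $\mathbb R^d$.

*Proof.* Use $|\sigma|,|\sigma'|\le1$. Changing each parameter by at most $\eta$ changes the output on $\Omega$ by at most $C(W\Lambda)^2R\eta$. There are at most $(CW^2)^W$ sparsity patterns. Discretize the nonzero parameters, and keep one member of the subclass from each nonempty cell. The gradient bound follows from the chain rule. ∎

Put $s=p+2$. The tensor B-spline of degree $s$ is

$$\Psi(t)=\prod_{i=1}^d\frac1{s!}\sum_{l=0}^{s+1}(-1)^l\binom{s+1}{l}(t_i-l)_+^s.$$

**Lemma G.5.** For $\varrho\ge1$ and $\eta\in(0,1)$, there is a tanh network with two hidden layers, $O(1)$ neurons and parameters at most $(2\varrho/\eta)^C$ that approximates $\Psi$ and its derivatives up to order $p+1$ within $\eta$ on $[-\varrho,\varrho]^d$.

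*Proof.* All errors below include derivatives up to order $s-1=p+1$.

First, $t^s(1+\sigma(Ut))/2-t_+^s=U^{-s}e_0(Ut)$, where $e_0$ has bounded continuous derivatives up to order $s-1$. This error is $O(1/U)$. Next, $U'\sigma(t/U')$ approximates $t$ within $O(\varrho^3/U')$. Thus $\Psi$ is approximated by a fixed polynomial in the first-layer quantities $U'\sigma(t_i/U')$ and $\sigma(U(t_i-l))$.

By polarization, this polynomial is a fixed linear combination of powers of linear forms. Choose $b_0$ at which the finitely many derivatives of $\sigma$ that we need are nonzero. Then

$$\frac1{\delta^m\sigma^{(m)}(b_0)}\sum_{i=0}^m(-1)^{m-i}\binom mi\sigma(b_0+i\delta t)=t^m\int_{[0,1]^m}\frac{\sigma^{(m)}(b_0+\delta t\sum_ju_j)}{\sigma^{(m)}(b_0)}\,du$$

approximates $t^m$ within $O(\delta\varrho^{m+1})$ for $|t|\le C\varrho$. This supplies the second layer.

By the chain rule, each error is multiplied by at most a fixed power of $\varrho$ and of the scales chosen before it. Choose $U$, then $U'$, then $1/\delta$ as sufficiently large powers of $2\varrho/\eta$. ∎

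**Lemma G.6 (One-sided approximation near the support).** Suppose Assumptions 3.1 and 3.2 hold. Let $\ell=2^{-I}$, $I\in\mathbb N_0$, and $B\ge CR^b(I+1)$. Some network in

$$\mathrm{TNN}\big(CR^{a+d}\ell^{-d_*},\ (2R/\ell)^C\big)$$

has $C^\alpha(\Omega)$ norm at most $B$ and satisfies (4).

*Proof.* We use the following standard facts [4]:

- The integer translates of $\Psi$ are nonnegative, compactly supported and linearly independent, and they sum to $1$.
- $\Psi$ is a finite linear combination of the functions $\Psi(2\,\cdot-k)$.
- There is a finitely supported sequence $(q_i)$ such that the following operators reproduce polynomials of degree at most $s$:

$$\mathcal Q_jf(x)=\sum_{k\in\mathbb Z^d}\sum_iq_if(2^{-j}(k+i))\,\Psi(2^jx-k).$$

Let $B_0=\|\varphi_0\|_{C^\alpha(B(0,R+C))}\lesssim R^b$. Subtracting a local Taylor polynomial shows that, on $\Omega$,

$$|\mathcal Q_j\varphi_0-\varphi_0|\lesssim B_02^{-j\alpha},\qquad|\nabla\mathcal Q_j\varphi_0-\nabla\varphi_0|\lesssim B_02^{-j(\alpha-1)}.\tag{15}$$

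Expand $\mathcal Q_j\varphi_0-\mathcal Q_{j-1}\varphi_0$ in the splines $\Psi(2^jx-k)$. Each coefficient is a bounded local functional of $\varphi_0$ that vanishes on polynomials of degree at most $s$. It is therefore $O(B_02^{-j\alpha})$ whenever the support of the spline meets $\Omega$.

Set $u_j=\mathcal Q_j\varphi_0+C'B_02^{-j\alpha}$. Since the splines sum to $1$, a large $C'$ places the corresponding coefficients of $u_j-u_{j-1}$ in $[-CB_02^{-j\alpha},0]$.

Now write $u_I=u_0+\sum_{j=1}^I(u_j-u_{j-1})$. At level $0$, keep the splines whose supports meet $\Omega$. At the other levels, keep only those whose supports meet $S+B(0,\ell)$. Call the result $v$.

The discarded terms are nonpositive on $\Omega$ and vanish near $S+B(0,\ell)$. Hence $v\ge u_I$ on $\Omega$, and the values and gradients of $v$ and $u_I$ agree on $S+B(0,\ell)$. By (15), $v$ satisfies (4) with $CB_0$ in place of $B$.

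By scaling and bounded overlap, each level has $C^\alpha$ norm $O(B_0)$, so $\|v\|_{C^\alpha}\lesssim B_0(I+1)$. By Assumption 3.2, the number of retained splines is at most

$$CR^d+CR^a\sum_{j\le I}2^{jd_*}\lesssim R^{a+d}\ell^{-d_*}.$$

Replace each spline by the network of Lemma G.5, with $\varrho=CR/\ell$ and $\eta$ a sufficiently large power of $\ell/(2R)$. The total error in all derivatives up to order $p+1$ is then at most $B_0\ell^\alpha$ on $\Omega$. Placing these networks in parallel proves the lemma. ∎
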